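\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
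\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bDel}{\bm{\Delta}}\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bPi}{\bm{\Pi}}\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exact Minimax Latent Position Estimation for Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic minimax risk, including its constant, for estimating the latent positions of a random dot product graph when nothing is assumed about their distribution. For $n$ vertices and any dimension $d=d_n\ge2$, the risk in squared Procrustes distance is asymptotic to $(d-1)\sqrt n/2$ if $d-1\le\sqrt n$, and to $n(d-1)^2/(n+(d-1)^2)$ otherwise. We give the corresponding formula for sparse graphs, down to polylogarithmic degree. A single spectral estimator, built from null vectors of a Bethe Hessian, attains this risk without knowing the dimension or the sparsity. It also obeys an error bound for each configuration of latent positions, with no condition on the rank or the eigenvalues. In fixed dimension, the worst-case risk of the adjacency spectral embedding is asymptotically at least three times the optimum.
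\end{abstract}

\section{Introduction}

In a random dot product graph \citep{young2007}, the vertices carry unobserved vectors
$$X_1,\dotsc,X_n\stackrel{\mathrm{i.i.d.}}{\sim}F$$
in $\Re^d$, and vertices $i$ and $j$ are joined with probability $\langle X_i,X_j\rangle$. The task is to recover the matrix $\bX$ with rows $X_i^\top$ from the graph. This is possible only up to an orthogonal transformation, so the natural loss is
$$L(\hat\bX,\bX)=\min_{\bW\text{ orthogonal}}\|\hat\bX\bW-\bX\|_F^2 .$$
The main theorem of \citet{stp2012} says that the adjacency spectral embedding has $L\le12d^2\delta^{-3}\log n$ with high probability. It assumes that $d$ is known and that the eigenvalues of $\Ex[X_1X_1^\top]$ are more than $2\delta$ from zero and from each other. The bound deteriorates without limit as $\delta\to0$, so it does not say what can be guaranteed for all $F$ at a given $n$.

We answer that question to first order. For every sequence of dimensions $d=d_n\ge2$,
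\begin{equation}\label{eq:headline}
\inf_{\hat\bX}\sup_F\ \Ex\,L(\hat\bX,\bX)=(1+o(1))\times
\begin{cases}
\dfrac{(d-1)\sqrt n}{2}, & d-1\le\sqrt n,\\[2ex]
\dfrac{n(d-1)^2}{n+(d-1)^2}, & d-1\ge\sqrt n.
\end{cases}
\end{equation}
Theorem~\ref{thm:minimax} gives the general formula for edge probabilities at most $\rho$, where $n\rho\ge\log^5n$.

The upper bound comes from an inequality that holds for each $\bX$ (Theorem~\ref{thm:main}). In its simplest form it states that our estimator satisfies, with high probability,
\begin{equation}\label{eq:simple}
L(\hat\bX,\bX)\le(1+o(1))\sum_k\min\Big\{\lambda_k,\frac n{4\lambda_k}\Big\},
\end{equation}
where the $\lambda_k$ are the nonzero eigenvalues of $\bX\bX^\top$ and the $o(1)$ is uniform in $d$ and $\bX$. Under the assumptions of \citet{stp2012}, the right side is at most $(1+o(1))d/(8\delta)$.

The main difficulty is that the noise variances are unknown and can vary greatly across the graph, while the number of relevant eigenvalues can be of order $\sqrt n$ and they need not be separated. We remove the effect of the unequal variances by a diagonal correction that depends on the eigenvalue. We then control all the resulting eigenvectors at once in operator norm.

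Section~\ref{sec:relwork} reviews earlier work, and section~\ref{sec:frame} defines the model and the estimator. Section~\ref{sec:est} proves the error bound. Section~\ref{sec:minimax} maximizes that bound over the model and proves the matching lower bound. Section~\ref{sec:ext} treats the adjacency spectral embedding, infinite dimension and individual vertices.

\section{Related Work}\label{sec:relwork}

For fixed $d$ and well-conditioned $F$, the theorem of \citet{stp2012} has been refined in several ways. \citet{tang2017} remove the logarithm from the Frobenius bound. \citet{lyzinski2014} bound the largest row error, \citet{athreya2016} prove a central limit theorem, and \citet{rubin2022} extend both to sparse and indefinite models. \citet{xie2020} find the minimax rate in Frobenius loss in the well-conditioned setting, and \citet{xie2023} construct an efficient one-step estimator there. \citet{yan2023} give minimax rates for the largest row error up to logarithmic factors. \citet{tang2013} and \citet{lei2021} treat infinite-dimensional latent positions. We do not improve the efficient constant at a fixed, well-conditioned $F$. Our subject is the whole model, for which the exact minimax risk was, to our knowledge, unknown.

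Shrinking eigenvalues to compensate for noisy eigenvectors is an established idea. Optimal rules for fixed rank and homogeneous noise are derived by \citet{dgj2018} for covariance matrices and by \citet{donoho2022} for spiked Wigner matrices. The closest of these works is \citet{peterfreund2021}, which treats multidimensional scaling under a Procrustes loss. When our diagonal correction is a multiple of the identity, our estimator is a shrinkage rule of this kind.

The Bethe Hessian was introduced for clustering by \citet{saade2014}. The idea of tuning its parameter until the matrix is singular, and using the null vector, is taken from \citet{dallamico2019}. Rigorous results for blockmodels include \citet{mohanty2024}, \citet{stephan2024} and \citet{dong2026}. The first of these builds test vectors from non-backtracking walks, as we do in effect in Lemma~\ref{lem:count}. For inhomogeneous graphs, \citet{stephan2022} locate the outliers of the related non-backtracking matrix when the rank and degree are $n^{o(1)}$, and describe eigenvectors at isolated eigenvalues. Power series in the variance matrix, like the one in Eq.~\eqref{eq:ell}, govern eigenvector overlaps in \citet{bordenave2023}.

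Our random matrix input is the comparison with free probability due to \citet{bbvh2023} and \citet{bvh2024}, combined with the linearization theorem of \citet{ht2005}. \citet{bcsvh2024} apply this theory to phase transitions in inhomogeneous spiked models. The Fock space factorization in Lemma~\ref{lem:Q} follows the approach of \citet{lehner1999}.

Finally, our lower bound uses the conditional second moment method, which \citet{banks2018} apply to rule out reconstruction in spiked models. Limits on detecting or recovering high-dimensional latent geometry are studied by \citet{mao2024} and \citet{mao2026}.

\section{Framework}\label{sec:frame}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\circ$ for the entrywise product, $\one$ for the vector of ones and $e_i$ for the standard basis vectors.

For $\rho\in(0,1]$, let $\mathcal X(n,d,\rho)$ be the set of $n\times d$ matrices $\bX$ such that all entries of $\bP=\bX\bX^\top$ lie in $[0,\rho]$. Let $\mathcal F(d,\rho)$ be the set of distributions $F$ on $\Re^d$ with $\langle x,y\rangle\in[0,\rho]$ for all $x,y$ in the support of $F$. Thus $\mathcal F(d,1)$ is the model of \citet{stp2012} without its eigenvalue assumptions. Given $\bX$, the adjacency matrix $\bA$ is symmetric with zero diagonal, and the entries $\bA_{ij}$, $i<j$, are independent Bernoulli$(\bP_{ij})$ variables.

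An estimator may have any number of columns. To compute the loss we pad with zero columns, which gives
\begin{equation}\label{eq:loss}
L(\bY,\bX)=\|\bY\|_F^2+\|\bX\|_F^2-2\|\bY^\top\bX\|_* .
\end{equation}
This depends only on $\bY\bY^\top$ and $\bX\bX^\top$, and $\sqrt L$ satisfies the triangle inequality.

Let $\lambda_1\ge\lambda_2\ge\dotsb$ be the eigenvalues of $\bP$. Put $\bE=\bA-\Ex[\bA\mid\bX]$, and let $\bV$ be its matrix of variances, so $\bV_{ij}=\bP_{ij}(1-\bP_{ij})$ for $i\ne j$ and $\bV_{ii}=0$. For $j\ge0$ define
$$\bDel_j=\diag(\bV^j\one),\qquad\nu_j=\|\bV^j\one\|_\infty,\qquad D=\max\Big\{\log^5n,\ \max_i\sum_{l\ne i}\bP_{il}\Big\}.$$
Since $\nu_j$ is the largest row sum of $\bV^j$, we have $\nu_{i+j}\le\nu_i\nu_j$ and $\nu_1\le\min\{D,n/4\}$.

The estimator depends only on $\bA$ and an accuracy parameter $\eps\in(0,1/8]$. Let $J=\lceil1/\eps\rceil$.
\begin{enumerate}[(i)]
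\item Let $\hat D$ be the larger of $\log^5n$ and the maximum degree. Form $\hat\bE$ from $\bA$ by setting to zero all eigenvalues greater than $\hat D^{3/4}$. Put $\hat\bV=\hat\bE\circ\hat\bE$ and
$$\hat\bDel=\diag(\hat\bV\one),\qquad\hat t=\max\Big\{(1+\eps)\min_{1\le j\le J}\|\hat\bV^j\one\|_\infty^{1/j},\ \eps^2\hat D\Big\}^{1/2}.$$
\item Let $r_1\ge\dotsb\ge r_m$ be the values $r>\hat t$ at which the Bethe Hessian
$$\bH(r)=r\bI+r^{-1}\hat\bDel-\bA$$
is singular, each repeated according to the dimension of the kernel. In each kernel choose an orthonormal basis that diagonalizes the quadratic form of $\hat\bDel$. This gives unit vectors $z_k\in\ker\bH(r_k)$.
\item Put $w_k=1-z_k^\top\hat\bDel z_k/r_k^2$. The $k$th column of $\hat\bX$ is $\sqrt{r_k\max\{w_k,0\}}\,z_k$. If $m=0$, put $\hat\bX=0$.
\end{enumerate}
The $r_k$ are the real eigenvalues above $\hat t$ of the $2n\times2n$ matrix $\big(\begin{smallmatrix}\bA&-\hat\bDel\\ \bI&0\end{smallmatrix}\big)$, so computing $\hat\bX$ requires only standard eigenvalue problems. It also follows that $m\le2n$. Since $r_k\le z_k^\top\bA z_k\le n$, we always have
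\begin{equation}\label{eq:crude}
L(\hat\bX,\bX)\le\|\hat\bX\|_F^2+\|\bX\|_F^2\le3n^2 .
\end{equation}

\section{Estimation of Latent Positions}\label{sec:est}

In this section $\bX$ is deterministic. The cost of an eigenvalue $r>0$ of $\bP$ will be
\begin{equation}\label{eq:ell}
\ell(r)=\frac{r\,h(r)}{1+h(r)},\qquad\text{where}\qquad h(r)=\frac{\eps D}{r^2}+\sum_{j\ge1}\frac{\nu_j}{r^{2j}}.
\end{equation}
We set $\ell(r)=r$ if the series diverges, and $\ell(0)=0$.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/8]$ there is an $n_0(\eps)$ such that the following holds for all $n\ge n_0(\eps)$, all $d\ge1$ and all $\bX\in\mathcal X(n,d,1)$. With probability at least $1-n^{-3}$, we have $m\le\rank\bP$ and
\begin{equation}\label{eq:main}
L(\hat\bX,\bX)\le(1+4\eps)\sum_k\ell(\lambda_k)\le(1+4\eps)^2\sum_{k:\lambda_k>0}\min\Big\{\lambda_k,\frac n{4\lambda_k}\Big\}.
\end{equation}
\end{theorem}

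\begin{remark}\label{rem:eps}
Choose $\eps_n\to0$ so slowly that $n\ge n_0(\eps_n)$ for large $n$. This sequence does not depend on the model, and with $\eps=\eps_n$ we obtain Eq.~\eqref{eq:simple}. If the rows of $\bX$ are drawn from a fixed $F$ with $\lambda_d(\Ex[X_1X_1^\top])>2\delta$, then Hoeffding's inequality gives $\lambda_d\ge2\delta n$ outside an event of exponentially small probability. The bound is then at most $(1+o(1))d/(8\delta)$.
\end{remark}

Fix $\eps$. We will define two events $\mathcal G_1(\bX)$ and $\mathcal G_2(\bX)$ whose intersection has probability at least $1-(J+4)n^{-4}$. If the theorem failed, there would be a sequence of triples $(n,\bX,\bA)$, with $n\to\infty$ and $\bA$ in both events, along which its conclusion failed. It is therefore enough to fix an arbitrary sequence with $\bA$ in both events and prove the conclusion for large $n$. All limits in this section are along that deterministic sequence. A matrix is $o(1)$ if its operator norm tends to zero, and error terms are uniform in the index $k$.

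We begin with step (i) of the estimator. Put
$$\tau^2=\min_{1\le j\le J}\nu_j^{1/j},\qquad t^2=\max\{(1+\eps)\tau^2,\ \eps^2D\}.$$

\begin{proposition}\label{prop:plug}
There are events $\mathcal G_1$ of probability at least $1-(J+3)n^{-4}$ on which $\|\hat\bDel-\bDel_1\|=o(D)$ and $\hat t^{\,2}=t^2+o(D)$.
\end{proposition}

\begin{proof}
Let $\mathcal G_1$ be the event that each of
$$\|\bE\one\|_\infty,\quad\|\bE\|,\quad\max_i\|\bX^\top\bE e_i\|,\quad D^{-j}\|(\bE\circ\bE-\bV)\bV^j\one\|_\infty\quad(0\le j<J)$$
is at most $c\sqrt{D\log n}$. These quantities involve sums of independent centered terms of norm at most one, with variance parameter at most $D$, and the rows of $\bX$ span at most $n$ dimensions. For a suitable absolute constant $c$, the scalar and matrix Bernstein inequalities \citep{tropp2012} give the stated probability. On $\mathcal G_1$ we have $\hat D=(1+o(1))D$, $\max_i\|\bE e_i\|^2\le2D$ for large $n$, and $\beta:=\|\bA-\bP\|=O(\sqrt{D\log n})$.

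Let $T=\hat D^{3/4}$, and let $\bPi$ be the spectral projection of $\bA$ for $(T,\infty)$. Then
$$(\hat\bE-\bE)e_i=(\bI-\bPi)\bX X_i-\bP_{ii}(\bI-\bPi)e_i-\bPi\bE e_i .$$
The first term has squared norm at most $\|(\bI-\bPi)\bP(\bI-\bPi)\|\le T+\beta$, and the second has norm at most one. Since $\bA+\beta\bI\succeq0$, we have $T\bPi\preceq\bA+\beta\bI\preceq\bP+2\beta\bI$. Hence
$$\|\bPi\bE e_i\|^2\le T^{-1}\big(\|\bX^\top\bE e_i\|^2+2\beta\|\bE e_i\|^2\big)=O(D^{3/4}\sqrt{\log n}).$$
As $D\ge\log^5n$, this gives $\max_i\|(\hat\bE-\bE)e_i\|^2=o(D)$. By Cauchy--Schwarz, the absolute row sums of $\hat\bV-\bE\circ\bE$ are uniformly $o(D)$. The identity
$$\hat\bV^{j+1}\one-\bV^{j+1}\one=\hat\bV(\hat\bV^j\one-\bV^j\one)+(\hat\bV-\bE\circ\bE)\bV^j\one+(\bE\circ\bE-\bV)\bV^j\one$$
now shows by induction that $\|\hat\bV^j\one-\bV^j\one\|_\infty=o(D^j)$ for $1\le j\le J$. Both claims follow.
\end{proof}

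We now change units. Divide $\bA,\bP,\bE,\lambda_k,r_k,\tau,t,\hat t$ by $\sqrt D$, divide $\bV$ and $\hat\bDel$ by $D$, and divide $\bX$ and $\hat\bX$ by $D^{1/4}$. The first inequality in Eq.~\eqref{eq:main} is unchanged if we now read $h(r)=\eps r^{-2}+\sum_{j\ge1}\nu_jr^{-2j}$. In the new units,
\begin{equation}\label{eq:units}
\nu_j\le1,\qquad t\ge\eps,\qquad\ell(r)\ge\frac{\eps r}{r^2+\eps}\ge\frac\eps2\min\{r,1/r\}.
\end{equation}
Let $\bPi_0$ be the spectral projection of $\bP$ for $(D^{-1/4},\infty)$. Since $\bPi_0\preceq D^{1/4}\bP$ and $\bP_{ii}\le D^{-1/2}$,
\begin{equation}\label{eq:incoh}
\max_{i,j}|(\bPi_0)_{ij}|\le D^{-1/4}.
\end{equation}
This is the reason no assumption on the rank or the eigenvectors of $\bP$ is needed.

Next we compare $\bE$ with an operator. For each pair $e=\{i,j\}$ with $\bV_{ij}>0$, let $\bM_e=\sqrt{\bV_{ij}}(e_ie_j^\top+e_je_i^\top)$. Let $c_e$ be the creation operators on a full Fock space, so that $c_e^*c_f=\mathbb I\{e=f\}$ and the $s_e=c_e+c_e^*$ form a free semicircular family. Put
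$$\bC=\sum_e\bM_e\otimes c_e,\qquad\bE_\free=\bC+\bC^*,$$
and identify a matrix $\bZ$ with $\bZ\otimes1$. We use two published results.

\begin{theorem}[{\citealp[Section~2.3.2]{bvh2024}}]\label{thm:bvh}
Let $Z=Z_0+\sum_e\zeta_eZ_e$, where $Z_0$ and the $Z_e$ are fixed $N\times N$ Hermitian matrices and the $\zeta_e$ are independent real variables with mean zero and variance one. Let $\sigma^2=\|\sum_eZ_e^2\|$, let $v^2$ be the operator norm of the covariance matrix of the entries of $Z$, and suppose that $\|\zeta_eZ_e\|\le R$ almost surely. For $x\ge0$, with probability at least $1-2Ne^{-x}$, every eigenvalue of $Z$ is within
$$c\,\big\{(v\sigma)^{1/2}\log^{3/4}N+vx^{1/2}+R^{1/3}\sigma^{2/3}x^{2/3}+Rx\big\}$$
of the spectrum of $Z_0\otimes1+\sum_eZ_e\otimes s_e$. Here $c$ is an absolute constant.
\end{theorem}

\noindent (The original has a parameter $\sigma_*\le v$ in the second term.)

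\begin{theorem}[{\citealp[Theorem~2.4]{ht2005}}]\label{thm:ht}
Let $x_1,\dotsc,x_s$ and $y_1,\dotsc,y_s$ be self-adjoint elements of two unital $C^*$-algebras. Suppose that
$$\spec\Big(a_0\otimes1+\sum_ia_i\otimes y_i\Big)\subseteq\spec\Big(a_0\otimes1+\sum_ia_i\otimes x_i\Big)$$
for all Hermitian matrices $a_0,\dotsc,a_s$ of any common size with entries in $\mathbb Q+\mathrm i\mathbb Q$. Then $\|p(y_1,\dotsc,y_s)\|\le\|p(x_1,\dotsc,x_s)\|$ for every noncommutative polynomial $p$.
\end{theorem}

\begin{proposition}\label{prop:transfer}
There are events $\mathcal G_2$ of probability at least $1-n^{-4}$ on which, for every fixed $s$ and every fixed noncommutative polynomial $p$,
$$\|p(\bE,\bPi_0,\bDel_1,\dotsc,\bDel_s)\|\le\|p(\bE_\free,\bPi_0,\bDel_1,\dotsc,\bDel_s)\|+o(1).$$
\end{proposition}

\begin{proof}
Enumerate the countably many expressions
$$a_0\otimes\bI+a_1\otimes\bE+a_2\otimes\bPi_0+\sum_{j=1}^sa_{j+2}\otimes\bDel_j,\qquad s\ge1,$$
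with coefficients as in Theorem~\ref{thm:ht}. If the $i$th has coefficients of size $N_i$, apply Theorem~\ref{thm:bvh} to it with $x=\log(2^{i+1}N_in^5)$. Let $\mathcal G_2$ be the intersection of the resulting events. Its complement has probability at most $\sum_{i\ge1}2^{-i}n^{-4}$.

For a fixed expression, the matrices $Z_e=a_1\otimes\bM_e$ are orthogonal in the trace inner product, so $\sigma=O(1)$ and $v,R=O(D^{-1/2})$. The distance in Theorem~\ref{thm:bvh} is therefore $O(D^{-1/4}\log^{3/4}n+D^{-1/6}\log^{2/3}n)=o(1)$.

For the matrices and for the operators, pass to the $C^*$-algebra of bounded sequences modulo sequences that tend to zero. There the norm of a sequence is the upper limit of its norms. A real number is in the spectrum of a self-adjoint sequence exactly when its distance to the spectra of the terms has lower limit zero. So the hypothesis of Theorem~\ref{thm:ht} holds, and we obtain the asserted inequality between upper limits. The same argument applies to every subsequence, which proves the claim.
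\end{proof}

We now split $\bA$ into signal and noise. Let
$$\kappa=\max\{D^{-1/4},\ \|\bPi_0(\bA-\bP)\bPi_0\|^{1/2}\},$$
and let the columns of $\bU$ be orthonormal eigenvectors of $\bP$ for the eigenvalues greater than $\kappa$. Thus $\bPi_0\bU=\bU$. Put
$$\bLam=\bU^\top\bP\bU,\qquad\tilde\bLam=\bU^\top\bA\bU,\qquad\bN=\bA-\bU\tilde\bLam\bU^\top .$$
Then $\bU^\top\bN\bU=0$ and $\|\tilde\bLam-\bLam\|\le\kappa^2$. Define symmetric matrices $\bQ_0=\bI$, $\bQ_1=\bN$, $\bQ_2,\dotsc$ by the formal expansion
\begin{equation}\label{eq:gen}
(\bI-z\bN+z^2\hat\bDel)^{-1}=\sum_{j\ge0}z^j\bQ_j .
\end{equation}

\begin{lemma}\label{lem:Q}
We have $\kappa\to0$, and the following hold.
\begin{enumerate}[(a)]
\item For fixed $i,j\ge0$,
\begin{align*}
\bU^\top\bQ_i\bQ_j\bU&=\mathbb I\{i=j\}\,\bU^\top\bDel_j\bU+o(1),\\
\bU^\top\bQ_i\hat\bDel\bQ_j\bU&=\mathbb I\{i=j\}\,\bU^\top\bDel_{j+1}\bU+o(1).
\end{align*}
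\item There are constants $K$ and $\vartheta<1$, depending only on $\eps$, such that for large $n$ we have $\|\bQ_j\|+\sqrt{\nu_j}\le K(\vartheta\hat t\,)^j$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a real symmetric matrix $\bZ$,
$$\bC^*\bZ\bC=\sum_e\bM_e\bZ\bM_e=\diag\Big(\sum_j\bV_{ij}\bZ_{jj}\Big)_{i\le n}+\bV\circ\bZ .$$
Hence $\bC^*\bDel_j\bC=\bDel_{j+1}$ and $\|\bC^j\|^2=\nu_j$. The row sums of $\bV$ are at most one, so also $\|\bC^*\bZ\bC\|\le2\max_{i,j}|\bZ_{ij}|$. Taking $\bZ=\bDel_j\bPi_0\bDel_j$ and using Eq.~\eqref{eq:incoh} gives
\begin{equation}\label{eq:kill}
\|\bPi_0\bDel_j\bC\|^2\le2D^{-1/4}\qquad(j\ge0).
\end{equation}
Proposition~\ref{prop:transfer} now yields $\|\bE\|\le2+o(1)$ and $\bPi_0\bE\bPi_0=o(1)$. Since $\|\bA-\bP-\bE\|\le D^{-1/2}$, we get $\kappa\to0$ and $\|\bN-\bE\|\le\kappa+\kappa^2+D^{-1/2}\to0$. Also $\hat\bDel=\bDel_1+o(1)$. So for fixed $j$, the matrix $\bQ_j$ is within $o(1)$ of the same polynomial evaluated at $(\bE,\bDel_1)$.

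Let $\bQ_j^\free$ be the value of this polynomial at $(\bE_\free,\bDel_1)$. The factorization
$$\bI-z\bE_\free+z^2\bDel_1=(\bI-z\bC^*)(\bI-z\bC)$$
shows that $\bQ_j^\free=\sum_{a+b=j}\bC^a(\bC^*)^b$. By Eq.~\eqref{eq:kill}, $\bQ_j^\free\bPi_0=\bC^j\bPi_0+o(1)$. For $i\le j$ and $s\in\{0,1\}$ it follows that
$$\bPi_0\bQ_i^\free\bDel_s\bQ_j^\free\bPi_0=\bPi_0\bDel_{s+i}\bC^{j-i}\bPi_0+o(1)=\mathbb I\{i=j\}\bPi_0\bDel_{s+j}\bPi_0+o(1).$$
The case $i>j$ follows by taking adjoints. Applying Proposition~\ref{prop:transfer} to the difference of the two sides proves (a).

For (b), put $u=t/\sqrt{1+\eps}$, so that $\max\{\tau,\eps/2\}\le u\le1$. Some $j_0\in\{1,\dotsc,J\}$ has $\nu_{j_0}\le u^{2j_0}$. By submultiplicativity, $\nu_j\le K_0u^{2j}$ for all $j$, with $K_0=(2/\eps)^{2J}$. Hence for each fixed $j$,
$$\|\bQ_j\|\le\|\bQ_j^\free\|+o(1)\le K_0(j+1)u^j+o(1).$$
The recurrence $\bQ_{j+1}=\bN\bQ_j-\hat\bDel\bQ_{j-1}$, with $\bQ_{-1}=0$, gives
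$$\begin{pmatrix}\bN&-\hat\bDel\\ \bI&0\end{pmatrix}^j=\begin{pmatrix}\bQ_j&-\bQ_{j-1}\hat\bDel\\ \bQ_{j-1}&-\bQ_{j-2}\hat\bDel\end{pmatrix}\qquad(j\ge1).$$
For fixed $j$, this power has norm at most $K_1ju^j+o(1)$, where $K_1$ depends only on $\eps$. Fix $\vartheta\in((1+\eps)^{-1/2},1)$ and then $j_1$ with $2K_1j_1\le(\vartheta\sqrt{1+\eps})^{j_1}$. For large $n$, the $j_1$th power has norm at most $(\vartheta\hat t\,)^{j_1}$. Submultiplicativity extends the bound to all powers, at the cost of a constant factor.
\end{proof}

By part (b), the series in Eq.~\eqref{eq:gen} converges for $|z|\le1/\hat t$, at a geometric rate that is uniform in $n$. We may therefore use part (a) term by term in such series. Also, $\tilde\bLam$ is positive definite once $\kappa<1$. Denote its eigenvalues by $\tilde\lambda_1\ge\tilde\lambda_2\ge\dotsb$.

The next lemma describes all the null vectors together. Put $\bR=\diag(r_1,\dotsc,r_m)$, and note that $\|\bR^{-1}\|\le1/\hat t=O(1)$.

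\begin{lemma}\label{lem:vec}
For large $n$, every $w_k$ satisfies $w_k\ge1/(1+h(r_k))>0$. The matrix $\bG$ with columns $g_k=\bU^\top z_k/\sqrt{w_k}$ satisfies
$$\bR(\bG^\top\bG-\bI)\bR=o(1),\qquad(\tilde\bLam\bG-\bG\bR)\bR=o(1).$$
In particular, $m\le\rank\bP$.
\end{lemma}

\begin{proof}
First let $\bY$ be any nonzero matrix whose $k$th column $y_k$ is a multiple of $z_k$. Put $\bG=\bU^\top\bY$ and $\bB=\tilde\bLam\bG\bR^{-1}$. The equation $\bH(r_k)y_k=0$ reads $(\bI-\bN/r_k+\hat\bDel/r_k^2)y_k=\bU\bB e_k$. Therefore $\bB\ne0$ and
$$\bY=\sum_{j\ge0}\bQ_j\bU\bB\bR^{-j}=\bU\bB+\bY_1\bR^{-1},\qquad\text{where}\quad\bY_1=\sum_{j\ge0}\bQ_{j+1}\bU\bB\bR^{-j}.$$
The error terms below are uniform in the choice of $\bY$. We have $\bU^\top\bQ_1\bU=0$ exactly, and $\bU^\top\bQ_j\bU=o(1)$ for $j\ge2$. So
\begin{equation}\label{eq:GB}
\bU^\top\bY_1=o(\|\bB\|)\bR^{-1},\qquad\bG=\bB+o(\|\bB\|)\bR^{-2}.
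\end{equation}
By Lemma~\ref{lem:Q}, the matrices $\bY_1^\top\bY_1$ and $\bY^\top\hat\bDel\bY$ are both of the form
\begin{equation}\label{eq:Gamma}
\sum_{j\ge0}\bR^{-j}\bB^\top\bU^\top\bDel_{j+1}\bU\bB\bR^{-j}+o(\|\bB\|^2).
\end{equation}
Since $\bY^\top\bY=\bG^\top\bG+\bR^{-1}\bY_1^\top(\bI-\bU\bU^\top)\bY_1\bR^{-1}$, the two series cancel in the following difference:
\begin{equation}\label{eq:cancel}
\bY^\top\bY-\bR^{-1}\bY^\top\hat\bDel\bY\bR^{-1}=\bG^\top\bG+\bR^{-1}o(\|\bB\|^2)\bR^{-1}=\bB^\top\bB+o(\|\bB\|^2).
\end{equation}

Take $y_k=z_k$ and all other columns zero. Then Eq.~\eqref{eq:cancel} gives $w_k=(1+o(1))\|\bB\|^2>0$.

Now take $y_k=z_k/\sqrt{w_k}$ for all $k$. We claim that the left side of Eq.~\eqref{eq:cancel} is $\bI$. Its diagonal entries are one by the definition of $w_k$. Its off-diagonal entries with $r_k=r_l$ vanish by the choice of bases. The others vanish because
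$$0=z_l^\top\big(\bH(r_k)-\bH(r_l)\big)z_k=(r_k-r_l)\,z_l^\top\big(\bI-\hat\bDel/(r_kr_l)\big)z_k .$$
So $\|\bB\|=1+o(1)$ and $\bR(\bG^\top\bG-\bI)\bR=o(1)$. In particular the columns of $\bG$ are linearly independent, whence $m\le\rank\bP$. By Eq.~\eqref{eq:GB}, $(\tilde\bLam\bG-\bG\bR)\bR=(\bB-\bG)\bR^2=o(1)$. Finally, Eq.~\eqref{eq:Gamma} gives, for large $n$,
\[
\frac1{w_k}-1=\frac{y_k^\top\hat\bDel y_k}{r_k^2}\le\sum_{j\ge1}\frac{\nu_j}{r_k^{2j}}+\frac{o(1)}{r_k^2}\le h(r_k).\qedhere
\]
\end{proof}

We must also show that the estimator misses no eigenvalue above the threshold.

\begin{lemma}\label{lem:count}
There is a sequence $\eta\to0$ such that, for large $n$, the following holds for all $k$ and all $s\ge\hat t$. If $\tilde\lambda_k\ge s+\eta/s$, then $m\ge k$ and $r_k>s$.
\end{lemma}

\begin{proof}
Let $\bZ=(\bI-\bN/s+\hat\bDel/s^2)^{-1}$ and $\bF=\bU^\top\bZ\bU$. By Lemma~\ref{lem:Q} and $\bU^\top\bQ_1\bU=0$, we have $\bF=\bI+o(1)/s^2$ uniformly in $s\ge\hat t$. Put $\bY=\bZ\bU\bF^{-1}$, so that $\bU^\top\bY=\bI$. Since $\bH(s)=s\bZ^{-1}-\bU\tilde\bLam\bU^\top$,
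$$\bY^\top\bH(s)\bY=s\bF^{-1}-\tilde\bLam\prec(s+\eta/s)\bI-\tilde\bLam$$
for a suitable $\eta\to0$. So $\bH(s)$ has at least $k$ negative eigenvalues. Each of the $k$ smallest eigenvalues of $\bH(r)$ is continuous in $r$ and positive for large $r$, and hence vanishes at some $r>s$. If several vanish at the same $r$, the kernel has at least that dimension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first compare $\hat\bX$ with $\bU\tilde\bLam^{1/2}$. The matrix $\bG(\bG^\top\bG)^{-1/2}$ has orthonormal columns $o_k$. By Lemma~\ref{lem:vec} and the inequality $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$,
$$\langle o_k,g_k\rangle=[(\bG^\top\bG)^{1/2}]_{kk}\ge1-o(1)r_k^{-2}.$$
The same lemma gives $\|(\tilde\bLam^{1/2}-\sqrt{r_k}\,\bI)g_k\|\le\|(\tilde\bLam-r_k\bI)g_k\|/\sqrt{r_k}=o(1)r_k^{-3/2}$. The $k$th column of $\bU^\top\hat\bX$ is $w_k\sqrt{r_k}\,g_k$. Hence, after enlarging $\eta\to0$ if necessary,
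$$\|\tilde\bLam^{1/2}\bU^\top\hat\bX\|_*\ge\sum_kw_k\sqrt{r_k}\,\langle o_k,\tilde\bLam^{1/2}g_k\rangle\ge\sum_kw_k\Big(r_k-\frac\eta{2r_k}\Big).$$
Since $\|\hat\bX\|_F^2=\sum_kw_kr_k$, Eq.~\eqref{eq:loss} and the lower bound on $w_k$ give
\begin{equation}\label{eq:gain}
L(\hat\bX,\bU\tilde\bLam^{1/2})\le\tr\tilde\bLam-\sum_{k\le m}f(r_k),\qquad f(r)=\frac{r-\eta/r}{1+h(r)}.
\end{equation}
For large $n$, the function $f$ is positive and increasing on $[\hat t,\infty)$.

Let $t_+^2=\max\{(1+2\eps)\tau^2,2\eps^2\}$, so that $t_+-t$ is bounded below by a positive constant. Suppose that $\lambda_k>t_+$, and put $s_k=\tilde\lambda_k-2\eta/\tilde\lambda_k=\lambda_k+o(1)$. For large $n$ we have $s_k\ge\hat t$ and $s_k+\eta/s_k\le\tilde\lambda_k$. Lemma~\ref{lem:count} gives $k\le m$ and $r_k>s_k$, so
$$\tilde\lambda_k-f(r_k)\le\tilde\lambda_k-f(s_k)\le\ell(s_k)+3\eta/s_k=(1+o(1))\ell(\lambda_k).$$
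In the last step, the term $3\eta/s_k$ is absorbed using Eq.~\eqref{eq:units}. We also used $h(s_k)=(1+o(1))h(\lambda_k)$. This holds because $r^2h(r)$ is at least $\eps$ and, by Lemma~\ref{lem:Q}(b), has bounded derivative on $[\hat t,\infty)$.

Suppose instead that $0<\lambda_k\le t_+$. If $\lambda_k^2\le2\eps^2$, then $h(\lambda_k)\ge1/(2\eps)$. Otherwise $\lambda_k^2\le(1+2\eps)\tau^2$. As $\nu_j\ge\tau^{2j}$ for $j\le J$, we then have
$$h(\lambda_k)\ge\sum_{j=1}^J(1+2\eps)^{-j}=\frac{1-(1+2\eps)^{-J}}{2\eps}\ge\frac1{3\eps}.$$
In both cases
\begin{equation}\label{eq:small}
\lambda_k\le(1+3\eps)\ell(\lambda_k).
\end{equation}
Moreover, $\tilde\lambda_k\le(1+\kappa)\lambda_k$ whenever $\lambda_k>\kappa$. With $S=\sum_{\lambda_k>\kappa}\ell(\lambda_k)$, Eq.~\eqref{eq:gain} therefore gives
$$L(\hat\bX,\bU\tilde\bLam^{1/2})\le(1+3\eps+o(1))S.$$

Next we replace $\tilde\bLam$ by $\bLam$. If $\tilde u_l$ and $u_k$ are orthonormal eigenbases of these matrices, then
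$$\tilde u_l^\top(\tilde\bLam^{1/2}-\bLam^{1/2})u_k=\frac{\tilde u_l^\top(\tilde\bLam-\bLam)u_k}{\tilde\lambda_l^{1/2}+\lambda_k^{1/2}}.$$
Summing the squares and using Eq.~\eqref{eq:units},
$$\|\tilde\bLam^{1/2}-\bLam^{1/2}\|_F^2\le\sum_{\lambda_k>\kappa}\frac{\kappa^4}{\lambda_k}\le\kappa^2\sum_{\lambda_k>\kappa}\min\{\lambda_k,1/\lambda_k\}\le\frac{2\kappa^2}\eps S.$$
By the triangle inequality, $L(\hat\bX,\bU\bLam^{1/2})\le(1+3\eps+o(1))S$. After a rotation, $\bU\bLam^{1/2}$ is a submatrix of $\bX$, and passing to a submatrix does not increase a nuclear norm. So Eq.~\eqref{eq:loss} gives
$$L(\hat\bX,\bX)\le L(\hat\bX,\bU\bLam^{1/2})+\sum_{\lambda_k\le\kappa}\lambda_k .$$
Applying Eq.~\eqref{eq:small} to the last sum proves the first inequality in Eq.~\eqref{eq:main}.

For the second, return to the original units, in which $\nu_j\le(n/4)^j$ and, for large $n$, $D\le n$. We always have $\ell(r)\le r$. If $r^2>n/4$, then $h(r)\le(n/4+\eps n)/(r^2-n/4)$, which gives $\ell(r)\le(1+4\eps)n/(4r)$.
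\end{proof}

\section{Exact Minimax Risk}\label{sec:minimax}

We now show that the worst case of Theorem~\ref{thm:main} cannot be improved by any estimator. Define
\begin{equation}\label{eq:Phi}
\Phi=\Phi(n,d,\rho)=\max_{0\le q\le\rho}\ \min\Big\{n(\rho-q),\ (d-1)\sqrt{nq(1-q)}\Big\}.
\end{equation}
The formula describes the hardest configuration. One coordinate creates a background edge density $q$. Each of the other $d-1$ coordinates can hide an eigenvalue $\sqrt{nq(1-q)}$ in the resulting noise, and together they have squared norm at most $n(\rho-q)$.

\begin{theorem}\label{thm:minimax}
Let $d=d_n\ge2$ and $\rho=\rho_n\in[n^{-1}\log^5n,\,1]$ be arbitrary sequences. Then
$$\inf_{\tilde\bX}\sup_{F\in\mathcal F(d,\rho)}\Ex\,L(\tilde\bX,\bX)\qquad\text{and}\qquad\inf_{\tilde\bX}\sup_{\bX\in\mathcal X(n,d,\rho)}\Ex\,L(\tilde\bX,\bX)$$
both equal $(1+o(1))\Phi(n,d,\rho)$. The infima are over all estimators, which may depend on $d$ and $\rho$. Both values are attained asymptotically by $\hat\bX$ with the sequence $\eps_n$ of Remark~\ref{rem:eps}, which depends on neither.
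\end{theorem}

\begin{remark}
For $\rho=1$, the maximum in Eq.~\eqref{eq:Phi} is attained at $q=\min\{1/2,\,n/(n+(d-1)^2)\}$. This gives Eq.~\eqref{eq:headline}. If $\rho\to0$ and $(d-1)/\sqrt{n\rho}\to c<\infty$, then $\Phi/(n\rho)\to(c\sqrt{c^2+4}-c^2)/2$.
\end{remark}

Taking $q=\rho/2$ and $q=\rho/K^2$ in Eq.~\eqref{eq:Phi} gives two bounds that we will use repeatedly:
\begin{align}
\Phi&\ge\tfrac12\min\{n\rho,\ (d-1)\sqrt{n\rho}\},\label{eq:Phi1}\\
\Phi&\ge(1-K^{-2})\,n\rho\qquad\text{if }K\ge1\text{ and }d-1\ge K\sqrt{n\rho}.\label{eq:Phi2}
\end{align}

The upper bound rests on the fact that unequal variances cannot make the problem harder than a constant background does. Let $h_0$ and $\ell_0$ be defined by Eq.~\eqref{eq:ell} with $\eps=0$.

\begin{lemma}\label{lem:extremal}
If $d\ge2$, $n\rho\ge1$ and $\bX\in\mathcal X(n,d,\rho)$, then
$$\ell_0(\lambda_1)\le2(n\rho)^{1/3}\qquad\text{and}\qquad\sum_{k\ge2}\ell_0(\lambda_k)\le\Phi(n,d,\rho).$$
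\end{lemma}

\begin{proof}
Let $v(x)=x(1-x)$ for $0\le x\le1/2$ and $v(x)=1/4$ for $x\ge1/2$. Both $v(x)$ and $v(\sqrt x)^2$ are concave and nondecreasing; the derivative of the latter on $[0,1/4]$ is $(1-\sqrt x)(1-2\sqrt x)$. Note that $\bV_{ij}\le v(\bP_{ij})$. Put
$$q=\lambda_1/n,\qquad\alpha=nv(q),\qquad b=nv(\sqrt{\rho q}).$$
Let $u$ be a nonnegative unit vector with $u^\top\bV u=\|\bV\|$, and put $s=(\one^\top u)^2\le n$. By Jensen's inequality, and because $sv(\lambda_1/s)$ is nondecreasing in $s$,
$$\|\bV\|\le s\,v(u^\top\bP u/s)\le s\,v(\lambda_1/s)\le\alpha .$$
Also $\sum_j\bP_{ij}^2\le\lambda_1\bP_{ii}\le n\rho q$. Jensen's inequality for $v(\sqrt x)^2$ gives $\|\bV e_i\|\le b/\sqrt n$. Hence $\nu_j\le b\alpha^{j-1}$, and $h_0(r)\le b/(r^2-\alpha)$ whenever $r^2>\alpha$.

We have $\alpha\le\lambda_1$ and $b\le\sqrt{n\rho\lambda_1}$. If $\lambda_1\ge2(n\rho)^{1/3}$, then
$$\ell_0(\lambda_1)\le\lambda_1h_0(\lambda_1)\le2b/\lambda_1\le2\sqrt{n\rho/\lambda_1}\le2(n\rho)^{1/3}.$$
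Otherwise the first claim follows from $\ell_0(\lambda_1)\le\lambda_1$.

For the second claim, let $x_k=\ell_0(\lambda_k)\le\lambda_k$ for $2\le k\le d$, with $\lambda_k=0$ if $k>n$. Then
\begin{equation}\label{eq:trade}
b(\lambda_k-x_k)\ge x_k(\lambda_k^2-\alpha).
\end{equation}
This is trivial if $\lambda_k^2\le\alpha$, and otherwise follows from $x_k=h_0(\lambda_k)(\lambda_k-x_k)$. Put $T=\sum_kx_k$ and $p=\rho-T/n$. Since $\tr\bP\le n\rho$,
\begin{equation}\label{eq:budget}
0\le\sum_{k=2}^d(\lambda_k-x_k)\le n(p-q),
\end{equation}
so $q\le p\le\rho$. Let $y=\sqrt{nv(p)}$, and note that $y^2\ge\alpha$. It is enough to show that $T\le(d-1)y$, because the point $\min\{p,1/2\}$ in Eq.~\eqref{eq:Phi} then gives $\Phi\ge T$.

Suppose that $p\ge\rho/4$. Then $b\le nv(2p)\le2y^2$. If some $x_k$ exceeded $y$, Eq.~\eqref{eq:trade} would give the contradiction
$$2y^2(\lambda_k-y)\ge b(\lambda_k-x_k)\ge x_k(\lambda_k+y)(\lambda_k-y)>2y^2(\lambda_k-y).$$
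So $T\le(d-1)y$.

Suppose that $p<\rho/4$. Then $w=\sqrt{\rho p}$ satisfies $2p\le w\le\rho/2$, and so
$$b\le nw(1-w)\le n(\rho-p)(1-p-q)=T(1-p-q).$$
Let $\bar x=T/(d-1)$. By convexity of $x^3$ and Eqs.~\eqref{eq:trade} and \eqref{eq:budget},
$$T(\bar x^2-\alpha)\le\sum_kx_k(x_k^2-\alpha)\le bn(p-q)\le Tn(p-q)(1-p-q)=T(y^2-\alpha).$$
Since $T>0$, we conclude that $\bar x\le y$.
\end{proof}

For the lower bound we construct a prior. Fix $K>1$ and $\theta\in(0,1)$. Let
$$k=\min\{d-1,\lceil K\sqrt{n\rho}\,\rceil\},\qquad\Phi_k=\Phi(n,k+1,\rho),\qquad a=\frac{\theta^2\Phi_k}{nk},$$
and let $q\in(0,1)$ attain the maximum that defines $\Phi_k$. Then
\begin{equation}\label{eq:prior}
\Phi_k\ge(1-K^{-2})\Phi,\qquad q+ak\le\rho,\qquad\frac{a^2}{q(1-q)}\le\frac{\theta^4}n,\qquad q\ge\frac\rho{16K^2}.
\end{equation}
The first inequality follows from Eq.~\eqref{eq:Phi2}. The last follows from $k\sqrt{nq}\ge\Phi_k$, Eq.~\eqref{eq:Phi1} and $k\le2K\sqrt{n\rho}$.

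To a sign vector $\xi\in\{\pm1\}^k$ assign the latent position $(\sqrt q,\sqrt a\,\xi,0,\dotsc,0)\in\Re^d$. The inner product of two such positions is $q+a\langle\xi,\xi'\rangle\le\rho$. For fixed $\xi$ and uniformly random $\xi'$, Hoeffding's inequality gives
\begin{equation}\label{eq:nonneg}
\Pr[q+a\langle\xi,\xi'\rangle<0]\le e^{-q^2/(2a^2k)}\le e^{-nq/(2k)}\le e^{-\sqrt{n\rho}/(64K^3)}=o(n^{-6}).
\end{equation}
Let $\mathcal E$ be the set of $\bXi\in\{\pm1\}^{n\times k}$ that satisfy $\|\bXi\|^2\le n/\theta$ and whose rows give positions with nonnegative inner products. Since $k=o(n)$, a uniform sign matrix has $\|\bXi\|^2/n\to1$ in probability \citep[Theorem~5.39]{vershynin2012}. It therefore lies in $\mathcal E$ with probability $1-o(1)$. Let $\pi$ be the uniform distribution on $\mathcal E$, and let $\bPi_1=\bI-\one\one^\top/n$.

\begin{lemma}\label{lem:lower}
Every estimator $\tilde\bX$ satisfies
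\begin{gather}
\Ex_\pi L(\tilde\bX,\bX)\ge\theta\,\Ex_\pi\|\bPi_1\tilde\bX\|_F^2+(\theta^2-o(1))\Phi_k,\label{eq:bayes}\\
\sup_{F\in\mathcal F(d,\rho)}\Ex\,L(\tilde\bX,\bX)\ge(1-o(1))\,\Ex_\pi L(\tilde\bX,\bX),\label{eq:iid}
\end{gather}
where the error terms do not depend on $\tilde\bX$.
\end{lemma}

\begin{proof}
We first bound the posterior mean $\bM=\Ex_\pi[\bXi\bXi^\top\mid\bA]$. Let $\Pr_0$ be the law of an Erd\H os--R\'enyi graph with edge probability $q$. Let $\mathcal L_{\bXi}$ be the likelihood ratio with respect to $\Pr_0$, and let $\bar{\mathcal L}$ be its average under $\pi$. For $\bXi,\bXi'\in\mathcal E$ with rows $\xi_i,\xi_i'$, put $S=\|\bXi^\top\bXi'\|_F^2$. Then
$$\Ex_0[\mathcal L_{\bXi}\mathcal L_{\bXi'}]=\prod_{i<j}\Big(1+\frac{a^2\langle\xi_i,\xi_j\rangle\langle\xi_i',\xi_j'\rangle}{q(1-q)}\Big)\le\exp\Big(\frac{\theta^4S}{2n}\Big),$$
because the factors are nonnegative and $\sum_{i\ne j}\langle\xi_i,\xi_j\rangle\langle\xi_i',\xi_j'\rangle=S-nk^2$.

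Let $\mu$ be the joint law of $\bA$ and two independent posterior draws $\bXi,\bXi'$. Its density with respect to $\Pr_0\otimes\pi\otimes\pi$ is $\mathcal L_{\bXi}\mathcal L_{\bXi'}/\bar{\mathcal L}$. The quantity $\Ex_\mu\log\bar{\mathcal L}$ is a relative entropy, and hence nonnegative. By Jensen's inequality,
\begin{equation}\label{eq:replica}
\frac{\theta^2-\theta^4}{2n}\,\Ex_\mu S\le\log\Ex_\mu\big[\bar{\mathcal L}\,e^{(\theta^2-\theta^4)S/(2n)}\big]\le\log\Ex_{\pi\otimes\pi}\,e^{\theta^2S/(2n)}.
\end{equation}
Fix $\bXi\in\mathcal E$. If $\zeta$ is uniform on $\{\pm1\}^n$ and $g$ is an independent standard normal vector in $\Re^k$, then
$$\Ex\,e^{\theta^2\|\bXi^\top\zeta\|^2/(2n)}=\Ex\,e^{\theta\langle\bXi g,\zeta\rangle/\sqrt n}\le\Ex\,e^{\theta^2\|\bXi g\|^2/(2n)}\le(1-\theta)^{-k/2}.$$
The $k$ columns of a uniform sign matrix are independent, and for large $n$ the density of $\pi$ with respect to the uniform law is at most $2$. So the last expectation in Eq.~\eqref{eq:replica} is at most $2(1-\theta)^{-k^2/2}$. It follows that
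\begin{equation}\label{eq:M}
\Ex_\pi\|\bM\|_F^2=\Ex_\mu S=O(nk^2).
\end{equation}

Next let $\bY=\bPi_1\tilde\bX$. Put $x=\|\bM\|_F/\sqrt k$, and let $\bPi$ be the spectral projection of $\bM$ for $(x,\infty)$. Since $\bXi$ has $k$ columns,
$$\|\bY^\top\bXi\|_*\le\|\bY\|_F\|\bPi\bXi\|_F+\sqrt k\,\|\bY^\top(\bI-\bPi)\bXi\|_F .$$
Given $\bA$, the mean of $\|\bPi\bXi\|_F^2$ is $\tr(\bPi\bM)\le\|\bM\|_F^2/x=kx$, and the mean of $\|\bY^\top(\bI-\bPi)\bXi\|_F^2$ is at most $x\|\bY\|_F^2$. Hence
$$2\sqrt a\,\Ex_\pi\big[\|\bY^\top\bXi\|_*\mid\bA\big]\le4\sqrt{akx}\,\|\bY\|_F\le(1-\theta)\|\bY\|_F^2+\frac{4akx}{1-\theta}.$$
By Eq.~\eqref{eq:M}, $\Ex_\pi x=O(\sqrt{nk})=o(n)$. The projection $\bPi_1$ removes the constant column of $\bX$, so
$$L(\tilde\bX,\bX)\ge L(\bY,\bPi_1\bX)=\|\bY\|_F^2+a\|\bPi_1\bXi\|_F^2-2\sqrt a\,\|\bY^\top\bXi\|_* .$$
Finally, $\Ex_\pi\|\bPi_1\bXi\|_F^2=nk-\Ex_\pi\|\bXi^\top\one\|^2/n\ge nk-2k$, and $ank=\theta^2\Phi_k$. This proves Eq.~\eqref{eq:bayes}.

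For Eq.~\eqref{eq:iid}, draw $n^3$ independent uniform sign vectors, and let $F$ be the empirical distribution of their positions. Sample $n$ times from $F$ by drawing indices with replacement. With probability $1-O(1/n)$ the indices are distinct, and given this, the sampled sign matrix is uniform. Given also that it equals any particular $\bXi\in\mathcal E$, Eq.~\eqref{eq:nonneg} and a union bound show that $F\in\mathcal F(d,\rho)$ with probability $1-o(1)$, uniformly in $\bXi$. So for each $\bXi\in\mathcal E$, the probability that $F\in\mathcal F(d,\rho)$ and the sample is $\bXi$ is at least $(1-o(1))\pi(\bXi)$. Since the loss is nonnegative, Eq.~\eqref{eq:iid} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The first minimax risk is at most the second. By Lemma~\ref{lem:lower} and Eq.~\eqref{eq:prior}, the first is at least $(\theta^2-o(1))(1-K^{-2})\Phi$. Letting $\theta\to1$ and $K\to\infty$ proves the lower bound.

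For the upper bound, let $\bX\in\mathcal X(n,d,\rho)$, so that $D\le n\rho$. The function $x/(1+x)$ is subadditive, so
$$\ell(r)\le\ell_0(r)+\frac{r\eps D}{r^2+\eps D}\le\ell_0(r)+\tfrac12\sqrt{\eps n\rho}.$$
There are at most $d\le2(d-1)$ nonzero eigenvalues, and their sum is at most $n\rho$. By Lemma~\ref{lem:extremal},
$$\sum_j\ell(\lambda_j)\le\min\big\{n\rho,\ \Phi+2(n\rho)^{1/3}+(d-1)\sqrt{\eps n\rho}\big\}.$$
If $d-1\ge\eps^{-1/6}\sqrt{n\rho}$, then Eq.~\eqref{eq:Phi2} gives $n\rho\le(1+2\eps^{1/3})\Phi$. Otherwise Eq.~\eqref{eq:Phi1} gives $(d-1)\sqrt{\eps n\rho}\le2\eps^{1/3}\Phi$. By Theorem~\ref{thm:main} and Eq.~\eqref{eq:crude}, for all $n\ge n_0(\eps)$,
$$\Ex\,L(\hat\bX,\bX)\le(1+4\eps)\big\{(1+2\eps^{1/3})\Phi+2(n\rho)^{1/3}\big\}+3/n .$$
Since $\Phi\ge\sqrt{n\rho}/2$ and $n\rho\to\infty$, the right side is $(1+o(1))\Phi$ when $\eps=\eps_n$.
\end{proof}

\section{Extensions}\label{sec:ext}

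\subsection{The Adjacency Spectral Embedding}

The estimator of \citet{stp2012} is $\hat\bX_{\mathrm{ASE}}=\bU_\bA\mathbf S_\bA^{1/2}$, formed from the $d$ largest singular values of $\bA$ and their singular vectors. Our lower bound shows that it is not asymptotically minimax, although it is given the true dimension.

\begin{proposition}
For fixed $d\ge2$,
$$\sup_{F\in\mathcal F(d,1)}\Ex\,L(\hat\bX_{\mathrm{ASE}},\bX)\ge(3-o(1))\,\Phi(n,d,1).$$
\end{proposition}

\begin{proof}
Use the prior of Lemma~\ref{lem:lower}. For large $n$ it has $k=d-1$, $q=1/2$ and $\Phi_k=\Phi=(d-1)\sqrt n/2$. Write $\sigma_j$ for the $j$th largest singular value. The projection $\bPi_1$ removes one direction, and $\rank\bP\le d$. Hence
$$\|\bPi_1\hat\bX_{\mathrm{ASE}}\|_F^2\ge\sum_{j=2}^d\sigma_j(\bA)\ge(d-1)(\sigma_{2d}(\bE)-1).$$
The off-diagonal entries of $\bE$ are bounded and have variances $1/4-O(1/n)$. By Wigner's semicircle law, $\sigma_{2d}(\bE)\ge\theta\sqrt n$ with probability tending to one. Lemma~\ref{lem:lower} now gives the lower bound $(3\theta^2-o(1))\Phi$. Let $\theta\to1$.
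\end{proof}

\subsection{Infinite Dimension}

Theorem~\ref{thm:main} involves $\bX$ only through $\bP$, so it applies to latent positions in a separable Hilbert space. Let $\mu_1\ge\mu_2\ge\dotsb$ be the eigenvalues of the second moment operator of $F$; their sum is at most one. Projecting onto its first $s$ eigenvectors shows that $\Ex\sum_{k>s}\lambda_k\le n\sum_{k>s}\mu_k$. Each term of the last sum in Eq.~\eqref{eq:main} is at most $\sqrt n/2$. Optimizing over $s$, we obtain for $n\ge n_0(\eps)$
$$\frac1n\Ex\,L(\hat\bX,\bX)\le(1+4\eps)^2\sum_k\min\Big\{\mu_k,\frac1{2\sqrt n}\Big\}+\frac3{n^2}.$$
The right side tends to zero for every $F$.

\subsection{Individual Vertices}

Let $\hat X_i$ be the $i$th row of $\hat\bX$ after the optimal rotation, and let $I$ be a uniformly random vertex. By Markov's inequality and Theorem~\ref{thm:minimax},
$$\Pr\big[\|\hat X_I-X_I\|^2>n^{-\gamma}\big]\le(1+o(1))\,n^{\gamma-1}\,\Phi(n,d,\rho)$$
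uniformly over $F\in\mathcal F(d,\rho)$. This is a distribution-free counterpart of the second assertion in the main theorem of \citet{stp2012}. Under the assumptions of that theorem, Remark~\ref{rem:eps} gives the bound $O(n^{\gamma-1})$.

\section{Conclusion}

The minimax risk of latent position estimation in random dot product graphs is asymptotic to $\Phi(n,d,\rho)$ in every dimension $d\ge2$, and one spectral estimator attains it for all $d$ and $\rho$. Several questions remain. Our proof does not give an explicit $n_0(\eps)$, and we have not studied the estimator numerically. We do not know whether the condition $n\rho\ge\log^5n$ can be weakened to $n\rho\to\infty$. The case $d=1$, where the risk is of smaller order, is not covered by Theorem~\ref{thm:minimax}. Finally, we have shown that Theorem~\ref{thm:main} is sharp in the worst case, and we make no claim that it is optimal at each $\bX$.

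\end{document}
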